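\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ball}{\mathrm{Ball}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof that LinUCB Is No-Regret beyond Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Liu, Yin and Wang that LinUCB has $\tilde O(\sqrt T)$ regret when the error of the linear model at each action is a small fraction of that action's suboptimality gap. We give a short, self-contained proof in which one Gaussian integral of the ridge loss controls regularization, noise and misspecification together. The proof keeps the original constants and tolerates $\sqrt d$ times more misspecification. The published statement needs a correction: we show that it is false when the noise level is far below the range of the rewards. A floor on the confidence radius repairs it for all parameter values. The floor is inactive when the reward range is at most $14$ times the noise parameter, and we then obtain the published statement exactly.
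\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner plays actions $x_0,x_1,\ldots$ from a set $\cX\subset\R^d$, sees noisy values of an unknown reward function $f_0$, and fits a linear model to them. Its performance over $T$ rounds is measured by the regret
\[
R_T=\sum_{t=0}^{T-1}r_t,\qquad r_t=\max_{x\in\cX}f_0(x)-f_0(x_t).
\]
If $f_0$ is merely uniformly close to a linear function, the regret can grow linearly. \citet{liu2023no} proposed to bound the model error at each action by $\rho$ times the suboptimality gap of that action. Their main result (Theorem~8) is an $\tilde O(\sqrt T)$ regret bound for LinUCB when $\rho=O(1/(d\sqrt{\log T}))$.

Most of their proof is spent showing that the confidence ellipsoids remain valid. It solves for the ridge estimator and splits the estimation error into three vectors. The regularization vector is bounded by an operator norm, the noise vector by an imported self-normalized martingale inequality, and the misspecification vector by a double sum and a trace lemma. All of this can be replaced by one observation.
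\begin{quote}
If the square loss is exponentiated at half the usual rate, the sub-Gaussian calculation leaves a negative quadratic term unused. Completing that square absorbs the misspecification.
\end{quote}

\textbf{Contributions.}
\begin{itemize}
\item We prove the regret bound (Theorem~\ref{thm:main}) from two short lemmas and an elementary determinant calculation. We use no formula for the estimator, no error decomposition, no self-normalized inequality, no trace lemma and no Sherman--Morrison identity. The only tail bound is Markov's inequality.
\item The same proof allows $\rho=O(1/\sqrt{d\log T})$ and needs no assumption on the set of maximizers.
\item We show that the published statement fails at low noise, where LinUCB with the published radii can even have linear regret (Appendix~\ref{app:counter}). Theorem~\ref{thm:main} covers this regime by a floor on the radius, whose size is necessary up to a logarithmic factor.
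\end{itemize}

\textbf{Technical novelty.} The simplification lies in Lemma~\ref{lem:conf}, which places the model error inside the exponential of the algorithm's own loss function. The model error then needs no linear algebra of its own, and it enters the confidence bound with coefficient $2$ instead of $4d$.

\section{Related Work}

The analysis of LinUCB by optimism and a log-determinant potential is due to \citet{dani2008stochastic} and \citet{abbasi2011improved}. Lemmas~\ref{lem:round} and~\ref{lem:det} follow them. The gap-adjusted model is due to \citet{liu2023no}, as is the self-bounding induction that feeds past regret back into the confidence bound. We keep that induction.

The simplest earlier proof that we know is the original one, which the extended version \citep{liu2025no} retains. \citet{liu2024corruption} obtain guarantees of the same kind from a reduction to corruption-robust algorithms. Both of these later papers also reach $\rho=O(1/\sqrt d)$ by elimination. Those results concern other algorithms and do not give the bound for LinUCB.

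Our confidence bound is an instance of the method of mixtures, which also underlies the self-normalized inequality of \citet{abbasi2011improved}. Mixing the loss or likelihood itself is known to give confidence ellipsoids directly; see \citet{flynn2023improved} and \citet{kirschner2025confidence}, the latter of whom also consider misspecified classes. Exponentiating the excess square loss at rate $1/(4\sigma^2)$ is familiar from \citet{russo2013eluder}. A dimension-free bound on the misspecification vector also follows from the projection argument of \citet[Lemma~8]{zanette2020learning}. That argument would give the same $\sqrt d$ gain, but it leaves the error decomposition and the self-normalized inequality in place.

\section{Preliminaries}

\subsection{Notations}
Logarithms are natural, and $\|x\|_A^2=x^\top Ax$. Sums over $i<t$ start at $i=0$. We fix a maximizer $x_*$ of $f_0$ and put $f^*=f_0(x_*)$. The parameter set of the linear model is $\cW\subset\R^d$.

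\subsection{Problem Setup}
In round $t$ the learner observes $y_t=f_0(x_t)+\eta_t$. Let $\E_t$ denote expectation given $x_t$ and all earlier rounds. The noise is $\sigma$-sub-Gaussian for some $\sigma>0$, meaning that
\begin{equation}\label{eq:noise}
\E_t\,e^{a\eta_t}\le e^{a^2\sigma^2/2}\qquad\text{for all }a\in\R.
\end{equation}

\begin{definition}[$\rho$-gap-adjusted misspecification; \citealp{liu2023no}]\label{def:gam}
Let $0\le\rho<1$. The linear model is $\rho$-GAM for $f_0$ if some $w_*\in\cW$ satisfies
\[
|f_0(x)-w_*^\top x|\le\rho\,(f^*-f_0(x))\qquad\text{for all }x\in\cX.
\]
\end{definition}

We assume this throughout and write $\Delta_t=f_0(x_t)-w_*^\top x_t$. Taking $x=x_*$ gives $w_*^\top x_*=f^*$, so $w_*^\top(x_*-x_t)=r_t+\Delta_t$. Therefore
\begin{equation}\label{eq:gam}
|\Delta_t|\le\rho r_t\qquad\text{and}\qquad(1-\rho)r_t\le w_*^\top(x_*-x_t).
\end{equation}

\subsection{Assumptions}

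\begin{assumption}[Boundedness]\label{ass:bound}
There are positive constants $C_b,C_w,F$ with $\|x\|_2\le C_b$ on $\cX$, $\|w\|_2\le C_w$ on $\cW$, and $f^*-f_0(x)\le F$ on $\cX$.
\end{assumption}

We use the abbreviations
\[
H=\min\{F,\,2C_bC_w\},\qquad L_t=d\log\Bigl(1+\frac{tC_b^2C_w^2}{d\sigma^2}\Bigr).
\]
By Assumption~\ref{ass:bound} and \eqref{eq:gam}, every round satisfies
\begin{equation}\label{eq:crude}
(1-\rho)r_t\le H.
\end{equation}

\begin{assumption}[Low misspecification at horizon $T$]\label{ass:rho}
$\rho\le1/(8\sqrt{L_T})$.
\end{assumption}

Assumption~7 of \citet{liu2023no} is the stronger condition $\rho<1/(8\sqrt{dL_T})$. Both conditions involve $T$, so a bound that is simultaneous in $T$ refers to the horizons at which the condition holds. We do not use their Assumption~6, which places the maximizers on a hyperplane.

\subsection{LinUCB Algorithm}
Let $\lambda=\sigma^2/C_w^2$. For $t\ge0$, the ridge loss, its minimizer and the design matrix are
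\[
\ell_t(w)=\lambda\|w\|_2^2+\sum_{i<t}(w^\top x_i-y_i)^2,\qquad
\hat w_t=\argmin_{w\in\R^d}\ell_t(w),\qquad
\Sigma_t=\lambda I+\sum_{i<t}x_ix_i^\top.
\]
Since $\ell_t$ is quadratic with Hessian $2\Sigma_t$,
\begin{equation}\label{eq:quad}
\ell_t(w)=\ell_t(\hat w_t)+\|w-\hat w_t\|_{\Sigma_t}^2.
\end{equation}
We also write $u_t=\|x_t\|_{\Sigma_t^{-1}}$ and $G_t=\log(\det\Sigma_t/\det\Sigma_0)$. As usual, the maximum in Algorithm~\ref{alg} is taken to be attained, with ties broken measurably.

\begin{algorithm}[ht]
\caption{LinUCB \citep{dani2008stochastic,abbasi2011improved}}\label{alg}
\textbf{Input:} radii $\beta_1,\beta_2,\ldots$. Start from $\Ball_0=\cW$.
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\ldots$}
\STATE Choose $(x_t,\tilde w_t)\in\argmax_{(x,w)\in\cX\times\Ball_t}w^\top x$, play $x_t$ and observe $y_t$.
\STATE Put $\Ball_{t+1}=\{w\in\R^d:\|w-\hat w_{t+1}\|_{\Sigma_{t+1}}^2\le\beta_{t+1}\}$.
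\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $\delta\in(0,1)$. The radii chosen by \citet{liu2023no} are, for $t\ge1$,
\[
\beta_t^\circ=8\sigma^2\Bigl(1+L_t+2\log\frac1{\delta_t}\Bigr),\qquad\text{where }\delta_t=\frac{3\delta}{\pi^2t^2}.
\]

\section{Main Results}

\begin{theorem}\label{thm:main}
Let the model be $\rho$-GAM, let Assumption~\ref{ass:bound} hold, and run Algorithm~\ref{alg} with
\begin{equation}\label{eq:beta}
\beta_t=\max\{\beta_t^\circ,\,H^2/8\}.
\end{equation}
With probability at least $1-\delta/2$, every horizon $T\ge1$ that satisfies Assumption~\ref{ass:rho} has
\begin{equation}\label{eq:main}
R_T\le F+\sqrt{\frac{8(T-1)\beta_{T-1}d}{(1-\rho)^2}\log\Bigl(1+\frac{TC_b^2C_w^2}{d\sigma^2}\Bigr)},
\end{equation}
where $\beta_0:=\beta_1$.
\end{theorem}

\begin{remark}[Relation to the published statement]
Theorem~8 of \citet{liu2023no} asserts \eqref{eq:main} with $\beta_t=\beta_t^\circ$. We have $8\beta_t^\circ\ge64\sigma^2(1+2\log(\pi^2/3))>(14\sigma)^2$. Hence Theorem~\ref{thm:main} gives that assertion, with the same algorithm and constants, whenever $F\le14\sigma$ or $C_bC_w\le7\sigma$. This includes the standard normalization of $1$-sub-Gaussian noise and mean rewards in $[-1,1]$.

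For unrestricted $\sigma$ the published assertion is false, even at $\rho=0$ (Appendix~\ref{app:counter}). The proof of its Lemma~16 claims that $u_t<1$ always, whereas $u_0=C_w\|x_0\|_2/\sigma$ can be arbitrarily large. On runs where that claim does hold, our proof needs no floor (Appendix~\ref{app:nofloor}).
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:conf}, and fix $T$ satisfying Assumption~\ref{ass:rho}. By Cauchy--Schwarz, $R_T\le F+\bigl((T-1)\sum_{i<T}r_i^2\bigr)^{1/2}$. It therefore suffices to prove the case $t=T$ of
\begin{equation}\label{eq:sos}
(1-\rho)^2\sum_{i<t}r_i^2\le8\beta_{t-1}L_t.
\end{equation}

Suppose that $L_T\ge1$. Then $\rho\le1/8$, so $\rho^2L_T/(1-\rho)^2\le1/49$. Let $1\le t\le T$ and assume that $w_*\in\Ball_i$ for all $i<t$, as is true for $t=1$. The radii are nondecreasing and $G_t\le L_t$ (Lemma~\ref{lem:det}), so summing Lemma~\ref{lem:round} over $i<t$ gives \eqref{eq:sos}. Now Lemma~\ref{lem:conf} and $|\Delta_i|\le\rho r_i$ give
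\begin{equation}\label{eq:close}
\|w_*-\hat w_t\|_{\Sigma_t}^2\le\frac{\beta_t^\circ}{4}+\frac{16\rho^2\beta_tL_t}{(1-\rho)^2}\le\Bigl(\frac14+\frac{16}{49}\Bigr)\beta_t<\beta_t.
\end{equation}
Thus $w_*\in\Ball_t$, and by induction \eqref{eq:sos} holds up to $t=T$.

If instead $L_T<1$, then $s=TC_b^2C_w^2/(d\sigma^2)$ is less than $2$. By \eqref{eq:crude} and Lemma~\ref{lem:det}(c), the left side of \eqref{eq:sos} at $t=T$ is at most $TH^2\le4d\sigma^2s\le8\sigma^2L_T\le8\beta_{T-1}L_T$.
\end{proof}

\subsection{Regret Analysis}

A round with a valid confidence set is paid for by the growth of the determinant.

\begin{lemma}[One round]\label{lem:round}
If $t\ge0$ and $w_*\in\Ball_t$, then $(1-\rho)^2r_t^2\le8\beta_t(G_{t+1}-G_t)$.
\end{lemma}

\begin{proof}
The set $\Ball_t$ has diameter at most $2\sqrt{\beta_t}$ in the norm $\|\cdot\|_{\Sigma_t}$. This includes $t=0$, where the diameter is at most $2\sqrt\lambda\,C_w=2\sigma$. By \eqref{eq:gam}, the choice of $(x_t,\tilde w_t)$ and Cauchy--Schwarz,
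\[
(1-\rho)r_t\le w_*^\top(x_*-x_t)\le(\tilde w_t-w_*)^\top x_t\le2\sqrt{\beta_t}\,u_t.
\]
Also $(1-\rho)^2r_t^2\le H^2\le8\beta_t$ by \eqref{eq:crude} and \eqref{eq:beta}. With Lemma~\ref{lem:det}, these two bounds give
\[
(1-\rho)^2r_t^2\le4\beta_t\min\{u_t^2,2\}\le8\beta_t\log(1+u_t^2)=8\beta_t(G_{t+1}-G_t).\qedhere
\]
\end{proof}

\subsection{Confidence Analysis}

The next lemma is the only probabilistic step. It holds for every rule that selects actions from past observations.

\begin{lemma}[Estimation error]\label{lem:conf}
With probability at least $1-\delta/2$,
\[
\|w_*-\hat w_t\|_{\Sigma_t}^2\le\frac{\beta_t^\circ}{4}+2\sum_{i<t}\Delta_i^2\qquad\text{for all }t\ge1.
\]
\end{lemma}

\begin{proof}
Define
\[
M_t(w)=\exp\biggl(\frac{\ell_t(w_*)-\ell_t(w)-2\sum_{i<t}\Delta_i^2}{4\sigma^2}\biggr),\qquad Z_t=\int_{\R^d}M_t(w)\,dw.
\]
Fix $w$ and put $z=(w-w_*)^\top x_t$. Round $t$ adds $2z(\Delta_t+\eta_t)-z^2-2\Delta_t^2$ to the numerator of the exponent. Both $z$ and $\Delta_t$ are determined by $x_t$, so \eqref{eq:noise} with $a=z/(2\sigma^2)$ gives
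\[
\E_t\,\frac{M_{t+1}(w)}{M_t(w)}
\le\exp\biggl(\frac{z^2}{8\sigma^2}+\frac{2z\Delta_t-z^2-2\Delta_t^2}{4\sigma^2}\biggr)
=\exp\biggl(-\frac{(z-2\Delta_t)^2}{8\sigma^2}\biggr)\le1.
\]
Hence $\E M_t(w)\le M_0(w)$, and $\E Z_t\le Z_0$ by Tonelli's theorem. By \eqref{eq:quad}, $Z_t$ is a Gaussian integral:
\[
Z_t=\frac{(4\pi\sigma^2)^{d/2}}{\sqrt{\det\Sigma_t}}\,
\exp\biggl(\frac{\|w_*-\hat w_t\|_{\Sigma_t}^2-2\sum_{i<t}\Delta_i^2}{4\sigma^2}\biggr).
\]
By Markov's inequality, $Z_t\le Z_0/\delta_t$ for all $t\ge1$ outside an event of probability at most $\sum_{t\ge1}\delta_t=\delta/2$. Taking logarithms and using $\hat w_0=0$, we obtain
\[
\|w_*-\hat w_t\|_{\Sigma_t}^2-2\sum_{i<t}\Delta_i^2\le\lambda\|w_*\|_2^2+2\sigma^2G_t+4\sigma^2\log\frac1{\delta_t}.
\]
The right side is at most $\beta_t^\circ/4$, because $\lambda\|w_*\|_2^2\le\sigma^2$ and $G_t\le L_t$.
\end{proof}

\section{Technical Lemmas}

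The following standard facts complete the proof.

\begin{lemma}\label{lem:det}
For all integers $t\ge0$ and reals $s\ge0$,
\[
\text{(a)}\ \ G_{t+1}-G_t=\log(1+u_t^2),\qquad
\text{(b)}\ \ G_t\le L_t,\qquad
\text{(c)}\ \ \min\{s,2\}\le2\log(1+s).
\]
\end{lemma}

\begin{proof}
(a) With $v=\Sigma_t^{-1/2}x_t$, we have $\det\Sigma_{t+1}/\det\Sigma_t=\det(I+vv^\top)=1+u_t^2$.
(b) The eigenvalues of $\Sigma_t/\lambda$ have product $e^{G_t}$ and mean at most $1+tC_b^2/(d\lambda)$. Apply the AM--GM inequality.
(c) The right side is concave and increasing, vanishes at $s=0$, and exceeds $2$ at $s=2$.
\end{proof}

\section{Conclusion}

The robustness of LinUCB to gap-adjusted misspecification comes from two inequalities. Model errors add at most $2\rho^2\sum_{i<t}r_i^2$ to the confidence bound, and valid confidence sets keep $\sum_{i<t}r_i^2$ below a constant multiple of $\beta_tL_t$. The two close an induction as soon as $\rho^2L_T$ is a small constant. The argument does not decide whether LinUCB tolerates a level of misspecification that is independent of $T$.

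\appendix

\section{Counterexamples at Low Noise}\label{app:counter}

Neither appendix is used in the proof of Theorem~\ref{thm:main}. Both examples below satisfy all the assumptions of \citet{liu2023no}; in particular, each has a finite action set and a unique maximizer. Both take $\eta_t=0$, which is $\sigma$-sub-Gaussian for every $\sigma>0$.

The first example is realizable. It refutes the published bound and shows that the floor in \eqref{eq:beta} has the right size up to a logarithm.

\begin{proposition}\label{prop:basis}
Let $d\ge3$ and $\sigma\le1/2$. Let $\cX=\{e_1,\ldots,e_d\}$, let $\cW$ be the unit ball, and let $f_0(x)=e_1^\top x$, so that $\rho=0$ and $C_b=C_w=F=H=1$. Run Algorithm~\ref{alg} with any radii $\beta_t\ge\beta_t^\circ$. Then \eqref{eq:main} can hold at $T=d$ only if
\[
\beta_{d-1}\ge\frac{H^2}{48\log(1+\sigma^{-2})}.
\]
In particular, for fixed $d$ and $\delta$, it fails with $\beta_t=\beta_t^\circ$ for all sufficiently small $\sigma$.
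\end{proposition}

\begin{proof}
For $t\ge1$ the algorithm maximizes $\hat w_t^\top x+\sqrt{\beta_t}\,\|x\|_{\Sigma_t^{-1}}$. This index equals $\sqrt{\beta_t}/\sigma$ at an unplayed action and is at most $1+\sqrt{\beta_t}$ at a played one. The first value is larger, since $\sqrt{\beta_t}\,(1/\sigma-1)\ge\sqrt8\,(1-\sigma)>1$. So the first $d$ rounds play every action once, and $R_d=d-1$. Then \eqref{eq:main} requires
\[
(d-2)^2\le8d(d-1)\beta_{d-1}\log(1+\sigma^{-2}),
\]
and $(d-2)^2\ge d(d-1)/6$ for $d\ge3$. The last claim follows from $\beta_{d-1}^\circ=O(\sigma^2\log(1/\sigma))$.
\end{proof}

For instance, with $d=T=3$, $\sigma=10^{-3}$ and $\delta=0.1$, the regret is $2$ and the published bound is below $1.6$.

The second example shows that a lower-order additive term would not repair the bound. The radii or the hypotheses have to change.

\begin{proposition}\label{prop:linear}
Fix $\delta$. For every sufficiently large $T$ there is an instance with $d=F=1$ and $\rho<1/(8\sqrt{L_T})$ on which Algorithm~\ref{alg} with radii $\beta_t^\circ$ has $R_T=(1-1/\log T)\,T$, while the published bound is $1+o(1)$.
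\end{proposition}

\begin{proof}
Put $\epsilon=1/\log T$ and $\sigma=1/T$, and take
\[
\cX=\{1,-\epsilon\},\qquad\cW=[-2/\epsilon,\,1],\qquad f_0(x)=|x|.
\]
Then $C_b=F=1$ and $C_w=2/\epsilon$ are valid bounds, and Definition~\ref{def:gam} holds with $w_*=1$ and $\rho=2\epsilon/(1-\epsilon)$. We have $L_T=O(\log T)$ and $\beta_T^\circ=O(T^{-2}\log T)$. So $\rho\sqrt{L_T}\to0$, and the published bound is $1+O(T^{-1/2}\log T)$.

In round $0$ the action $-\epsilon$ has optimistic value $2$ and the action $1$ has optimistic value $1$, so $x_0=-\epsilon$. Suppose that the first $t$ actions equal $-\epsilon$, where $1\le t<T$. Since $\lambda\le\epsilon^2$,
\[
\hat w_t=-\frac{t\epsilon^2}{\lambda+t\epsilon^2}\le-\frac12.
\]
The interval $\Ball_t$ has half-length at most $\sqrt{\beta_T^\circ}/\epsilon$, which is below $1/2$ for large $T$. It therefore contains only negative numbers, and $x_t=-\epsilon$ again. Each of the $T$ rounds has regret $1-\epsilon$.
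\end{proof}

\section{LinUCB with the Published Radii}\label{app:nofloor}

Even when $H^2>8\beta_1^\circ$, our proof applies to the published radii in two situations.

\begin{proposition}
Let the model be $\rho$-GAM, let Assumption~\ref{ass:bound} hold, and run Algorithm~\ref{alg} with radii $\beta_t^\circ$. Put $\beta_0^\circ=\beta_1^\circ$. On the event of Lemma~\ref{lem:conf}, the following hold for every $T$ that satisfies Assumption~\ref{ass:rho}.
\begin{enumerate}
\item[(i)] If $u_t^2\le2$ for all $t<T$, then \eqref{eq:main} holds with $\beta_{T-1}^\circ$ in place of $\beta_{T-1}$.
\item[(ii)] If $\rho H\le\sigma$, then \eqref{eq:main} holds with $\beta_{T-1}$ as in \eqref{eq:beta}. This is the published bound once $8\beta_{T-1}^\circ\ge H^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The floor was used only to replace $u_t^2$ by $\min\{u_t^2,2\}$ in Lemma~\ref{lem:round}. Here these are equal, so the whole proof applies with $\beta_t^\circ$ in place of $\beta_t$.

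(ii) Let $\beta_t$ be as in \eqref{eq:beta}. Lemma~\ref{lem:round} remains true, because $\beta_t^\circ\le\beta_t$ preserves the diameter bound. To close the induction in the case $L_T\ge1$, it suffices to show that the term $16\rho^2\beta_tL_t/(1-\rho)^2$ in \eqref{eq:close} is at most $\frac{16}{49}\beta_t^\circ$. If $\beta_t=\beta_t^\circ$, this was already shown. Otherwise $8\beta_t=H^2$, and $\rho\le1/8$ gives
\[
\frac{16\rho^2\beta_tL_t}{(1-\rho)^2}=\frac{2\rho^2H^2L_t}{(1-\rho)^2}\le\frac{128}{49}\sigma^2L_t\le\frac{16}{49}\beta_t^\circ.
\]
The case $L_T<1$ does not depend on the algorithm.
\end{proof}

\end{document}
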